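# The Exact Price of Gradient Compression: When Unbiased and Sign Compression Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased and biased gradient compressors are usually compared through upper bounds for particular algorithms. We determine the best that any algorithm can do. Suppose that $n$ agents send $B$ bits each, with arbitrary interaction and memory, to minimize a smooth strongly convex expected loss. We find the locally minimax excess loss as $n\to\infty$, with its exact leading constant, for every data distribution, dimension and $B$. It is attained by preconditioned SGD with an unbiased compressor, without knowledge of the distribution. Bias, error feedback and local computation therefore cannot improve the constant. The proof rests on a convex duality between unbiased and biased compression. The same duality shows that sign compression is exactly optimal when the noise is only known to have median zero, and that quantizing the noise score is exactly optimal when the noise is symmetric. It also gives the sharp tail condition under which finitely many bits preserve the rate $1/n$. Finite variance is not enough.

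## 1 Introduction

In distributed training, agents compute gradients on local data and send them to a server. These messages are often the main cost of training, so they are compressed. Unbiased compressors, such as random sparsification and stochastic rounding, preserve the gradient on average. Biased compressors, such as sign and Top-$k$, give up this property and often perform better in experiments [5, 6].

Compagnoni, Islamov, Proske and Lucchi [7] asked how the two classes differ in their response to gradient noise. They modeled Distributed Compressed SGD with unbiased compression (DCSGD) and Distributed SignSGD (DSignSGD) by stochastic differential equations. In their analysis, a compressor of relative variance $\omega$ is compensated by $1+\omega$ times more agents, and DSignSGD tolerates tails on which DCSGD fails.

These findings concern two algorithms. They leave open whether a better use of the same bits would need fewer agents, and whether either compressor is the right one for a given noise.

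We answer both questions by computing the optimum over all protocols. Let $H$ be the Hessian of the objective at its minimizer, and let $G$ be the stochastic gradient there. The optimal excess loss is

$$
\frac{V_B(H^{-1/2}G)+o(1)}{2n},
$$

where $V_B(X)$ is the least second moment of an unbiased $B$-bit encoding of $X$. The protocols are not assumed to be unbiased. Unbiased compression appears as the solution of the problem.

**Contributions.**

1. We prove that optimal unbiased compression and optimal biased compression are convex conjugates (Theorem 3.3).
2. We find the exact constant for smooth strongly convex stochastic optimization with $B$ bits per agent. The lower bound allows full interaction, and one version of DCSGD attains it uniformly over a nonparametric class (Theorem 3.4).
3. We find the exact constant for median-zero noise. With one bit per coordinate, preconditioned DSignSGD attains it, and further bits do not help (Theorem 3.5).
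4. We find the exact constant for symmetric noise, and attain it with no moment assumption and no knowledge of the density (Theorem 3.6).
5. We give the sharp tail threshold for compression and evaluate the constants in high dimension (Section 4).

## 2 Related work

**Optimality without Compression.** Averaged SGD attains the local minimax bound for stochastic optimization [8, 19]. For known additive noise, Polyak and Tsypkin [20] apply the noise score to the gradient. Stone [23] showed that an unknown symmetric density costs nothing in location estimation. Our lower bounds use the standard semiparametric device of tilting the data distribution [24, Ch. 25].

**Limits on Communication.** Lower bounds for compressed optimization are known up to constant or logarithmic factors, in the worst case over a class [1, 14, 18]. Barnes, Han and Özgür [4] expressed the Fisher information of a message through conditional means of the score, and applied the van Trees inequality to interactive protocols. Lemma A.3 follows their method. Score quantization for a scalar parameter appears in [25].

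The closest exact result is due to Kipnis and Duchi [15]. For one-bit estimation of a scalar location under known symmetric log-concave noise, they show that averaged sign updates are efficient. Steinberger [22] developed a parametric efficiency theory for local privacy. We know of no earlier exact constant for general stochastic optimization, or for unknown noise in arbitrary dimension with an arbitrary number of bits.

**Two Classes of Compression.** Trade-offs between bits and distortion within each class are studied in [2, 21], and Jiang, Gao and Cai [12] solve a minimax problem among one-bit unbiased codes. Error feedback repairs biased compressors [13]. Horváth and Richtárik [11] instead remove the bias by encoding the residual, an idea that we use in Lemma A.2.

**Heavy-tailed Noise.** Sign methods and other nonlinear methods converge under weak moment assumptions or symmetry [3, 16]. Lau and Scarlett [17] determine the order of one-bit scalar mean estimation over moment classes, with a logarithmic penalty at finite variance. Corollary 4.1 identifies the individual distributions at which the rate $1/n$ is lost.

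## 3 Formal Statements & Insights Through Duality

This section states the results. All proofs are in the appendix.

**Assumptions and Notation.** We write $|\cdot|$ for the Euclidean norm. The integer $B\ge1$ counts bits. Agent $i\le n$ holds data $\xi_i$ and the loss $F(\cdot,\xi_i)$ on $\mathbb R^d$, normalized by $F(0,\xi)=0$. The $\xi_i$ are i.i.d., and each may be a minibatch or a whole local dataset. Every $F(\cdot,\xi)$ has a $\rho$-Lipschitz Hessian of norm at most $L$.

**Definition 3.1 (Protocol).** The agents share a random seed and write bits on a public board. The seed and the board determine who writes next. Each bit is a measurable function of the seed, the board and the writer's data. Every agent writes at most $B$ bits in total. The output $\hat x$ is a function of the seed and the board.

Server broadcasts are free in this model, and private randomness can be included in the seed. Agents may speak repeatedly, keep any state and compute anything locally. Running $N$ memoryless machines for $k$ rounds on fresh minibatches is a protocol with $n=Nk$.

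We consider three models for the noise. Each has a reference law $P$ and a $\mu$-strongly convex reference objective, with minimizer $x_*$ and Hessian $H$ at $x_*$. Each has neighborhoods $U_\delta$ of instances, in which $Q$ denotes a law with $|dQ/dP-1|\le\delta$.

- **Centered noise.** Here $\xi\sim Q$ and the objective is $\mathbb E_QF(\cdot,\xi)$. We assume that $G=\nabla F(x_*,\xi)$ is integrable under $P$. The noise need not be additive.
- **Median-zero noise.** Here $F(x,\xi)=f_0(x)+\langle\xi,x\rangle$, with $\xi=\theta+Z$, $|\theta|\le\delta$ and $Z\sim Q$. The objective is $f_0+\langle c,\cdot\rangle$, where $c$ is the coordinatewise median of $\xi$. Under $P$, each $Z_j$ has median zero and a density $p_j$ that is positive and continuous near zero.
- **Symmetric noise.** The loss is as in the previous model, $Q$ is symmetric about zero, and the objective is $f_0+\langle\theta,\cdot\rangle$. The law $P$ has an even density $p$ with finite Fisher information, meaning $\sqrt p\in H^1(\mathbb R^d)$. Its score is $S=-\nabla\log p(Z)$.

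The last two models need no moments, and both contain the Student's t noise of [7].

**Definition 3.2 (Optimal constant).** The optimal constant of a model is

$$
\mathcal M=\lim_{\delta\to0}\ \lim_{n\to\infty}\ n\,\inf_{\text{protocols}}\ \sup_{U_\delta}\ \mathbb E\big[f(\hat x)-\min f\big],
$$

where $f$ is the objective of the instance. A formula for $\mathcal M$ asserts that it holds with either $\liminf$ or $\limsup$ in $n$.

### 3.1 Unbiased and Biased Compression

A $B$-bit compressor is a map $C(x)=v(\zeta,e(\zeta,x))$. The seed $\zeta$ is independent of the input, the encoder $e$ takes at most $2^B$ values, and the decoder $v$ takes values in $\mathbb R^d$. For random vectors $X$ and $W$, with $W$ square integrable, define

$$
V_B(X)=\inf\big\{\mathbb E|C(X)|^2:\ \mathbb E[C(X)\mid X]=X\big\},
$$

$$
K_B(W)=\mathbb E|W|^2-\inf_{c_1,\dots,c_{2^B}}\mathbb E\min_m|W-c_m|^2,
$$

$$
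\Lambda(X)=\int_0^\infty\sqrt{\mathbb P(|X|>t)}\,dt .
$$

Thus $V_B$ is the second moment of the best unbiased compressor, and $K_B$ is the energy retained by the best biased one.

**Theorem 3.3 (Duality).** For every integrable $X$,

$$
V_B(X)=\sup_h\Big\{2\,\mathbb E\langle X,h(X)\rangle-K_B(h(X))\Big\}=\sup_h\frac{\big(\mathbb E\langle X,h(X)\rangle\big)^2}{K_B(h(X))},\tag{1}
$$

where $h:\mathbb R^d\to\mathbb R^d$ is bounded and measurable, and $0/0=0$. This quantity is finite if and only if $\Lambda(X)<\infty$. In that case it tends to $\mathbb E|X|^2$ as $B\to\infty$.

If $d=B=1$ and $X$ is centered with distribution function $F_X$, then

$$
V_1(X)=\Big(\int_{\mathbb R}\sqrt{F_X(t)(1-F_X(t))}\,dt\Big)^2 .\tag{2}
$$

The two sides of (1) give the two halves of our main theorem. On the left, the agents choose an unbiased code. On the right, an adversary perturbs the data law in a direction $h$ that moves the minimizer but is hard to describe in $B$ bits.

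### 3.2 Distributed Compressed SGD

All our algorithms use a fixed number $N$ of fresh agents per round and the update

$$
x_{k+1}=\Pi\Big(x_k-\frac1k\,\hat H^{-1/2}\,\frac1N\sum_{i=1}^N C\big(\chi(\nabla F(x_k,\xi_{i,k}))\big)\Big).\tag{3}
$$

The compressors have independent seeds, $\hat H$ approximates $H$, and $\Pi$ projects onto a small ball in the norm $|\hat H^{1/2}\cdot|$. With $\chi(g)=\hat H^{-1/2}g$ and $C$ unbiased, this is projected and preconditioned DCSGD.

**Theorem 3.4 (Centered noise).** Let $\varphi=H^{-1/2}G$.

1. For every $P$, $d$ and $B$, including when the right side is infinite,
$$\mathcal M_{\rm cen}=\tfrac12V_B(\varphi).$$
2. Fix $\mu,L,\rho,R$ and a nonincreasing $\tau:[0,\infty)\to(0,1]$ with $\int\sqrt\tau<\infty$. Let $\mathcal K$ consist of all problems with these constants, $|x_*|\le R$ and $P(|G|>t)\le\tau(t)$. There is one sequence of protocols such that
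$$\limsup_{n\to\infty}\ \sup_{\mathcal K}\Big(n\,\mathbb E[f(\hat x)-\min f]-\tfrac12V_B(\varphi)\Big)\le0 .$$
It runs a pilot phase with $O(\sqrt n)$ agents, followed by (3) with $\chi(g)=\hat H^{-1/2}g$ and an unbiased $C$. Each agent evaluates at most one gradient and speaks at most once.

**Observations:**

1. The constant is specific to the instance, and the protocol in part 2 attains it without knowing the instance.
2. At the same total budget per agent, no combination of biased compression, error feedback, local steps and robust aggregation has a smaller constant.
3. Without compression, the constant depends on $G$ only through its covariance. With compression it depends on more of the law, as (2) shows.

#### Scaling Rules: Recovering Uncompressed Performance

Without compression the constant is $\frac12\mathbb E|\varphi|^2$ [8, 19]. To recover that loss, the number of agents must be multiplied by

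$$
\alpha_*=V_B(\varphi)\big/\mathbb E|\varphi|^2 ,
$$

and this factor suffices. It equals $1+\omega_*$, where $\omega_*$ is the least relative variance of an unbiased $B$-bit compressor on $\varphi$. So the rule $\alpha=1+\omega$ of [7], evaluated at the best compressor, is necessary for every protocol. For scalar Gaussian gradients and one bit, (2) gives $\alpha_*\approx2.61$.

### 3.3 Distributed SignSGD

**Theorem 3.5 (Median-zero noise).** Let $D=\operatorname{diag}(2p_1(0),\dots,2p_d(0))$ and $\varphi=H^{-1/2}D^{-1}\operatorname{sign}(Z)$. Then

$$
\mathcal M_{\rm med}=\tfrac12V_B(\varphi).
$$

For every $B\ge d$ this equals $\frac12\mathbb E|\varphi|^2$, and it is attained by (3) with each agent sending the signs of its gradient.

The coordinates of $Z$ may be dependent. Below one bit per coordinate, the theorem prescribes taking signs and then compressing them without bias.

### 3.4 Score Compression

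**Theorem 3.6 (Symmetric noise).** We have

$$
2\mathcal M_{\rm sym}=\sup_{A\in\mathbb R^{d\times d}}\Big\{2\operatorname{tr}(A^\top H^{-1/2})-K_B(AS)\Big\}=\inf_\chi V_B(\chi(Z)).\tag{4}
$$

The infimum is over odd $\chi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ whose Jacobian satisfies $\mathbb E\,\chi'(Z)=H^{-1/2}$. The lower bound holds even if the noise law is known exactly.

Moreover, one sequence of protocols, depending only on $d,B,\mu,L,\rho$ and a bound $R$ on $|x_*|$, satisfies

$$
\limsup_{n\to\infty} n\,\mathbb E[f(\hat x)-\min f]\le\mathcal M_{\rm sym}
$$

for every such objective and every even noise density with finite Fisher information.

**Observations:**

1. In all three models, the optimal message is an unbiased encoding of a transformed gradient. What is known about the noise determines the transformation.
2. For centered noise the transformation is linear, and for median-zero noise it is the sign. For symmetric noise it is a smoothed quantizer of a linear image of the score.

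## 4 Heavy and Large Noise

Theorems 3.3 and 3.4 give the exact tail threshold.

**Corollary 4.1.** For centered noise and any fixed $B$, the excess loss $O(1/n)$ is attainable uniformly on some neighborhood $U_\delta$ if and only if

$$
\int_0^\infty\sqrt{P(|G|>t)}\,dt<\infty .
$$

For example, a tail of order $t^{-2}\log^{-2}t$ has finite variance but violates this condition. Compression then changes the order of convergence, however large the fixed budget is. In contrast, $\mathcal M_{\rm med}$ and $\mathcal M_{\rm sym}$ are always finite.

For explicit values, take additive noise, $H=I_d$ and $B=\lfloor bd\rfloor$ with $b>0$. Let the coordinates of $Z$ be i.i.d. with even density $p$, where $p(0)>0$. Denote their variance by $\sigma^2\le\infty$, their score by $S_1$, and their Fisher information by $J=\mathbb ES_1^2<\infty$. The distortion-rate function of the score is

$$
\mathcal D(b)=\inf\{\mathbb E(S_1-Y)^2:\ I(S_1;Y)\le b\text{ bits}\}.
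$$

Let $\gamma(b)\in(0,1]$ solve $1-h_2((1-\gamma)/2)=\min(b,1)$, where $h_2$ is the binary entropy. Write $r(b)=\lim_{d\to\infty}2\mathcal M/d$.

**Theorem 4.2.**

1. For symmetric noise,
$$r_{\rm sym}(b)=\frac1{J-\mathcal D(b)},\qquad \frac1J\le r_{\rm sym}(b)\le\frac1{(1-4^{-b})J}.$$
2. For median-zero noise, $r_{\rm med}(b)=1/\big(4p(0)^2\gamma(b)^2\big)$.
3. For centered noise, $2\mathcal M_{\rm cen}/d\ge\sigma^2$. If $p$ is Gaussian, then $r_{\rm cen}(b)=r_{\rm sym}(b)=\sigma^2/(1-4^{-b})$.
4. We have $r_{\rm sym}(1)\le r_{\rm med}(1)$, with equality if and only if $p$ is a Laplace density.

For independent Student's t coordinates of unit scale and one bit per coordinate, the normalized constants are as follows.

| Degrees of freedom | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| Centered (unbiased) | no mean | $\infty$ | $\ge3$ | $4/3$ |
| Median-zero (sign) | $\pi^2/4$ | $2$ | $3\pi^2/16$ | $\pi/2$ |
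| Symmetric (score) | $[2,\pi^2/4)$ | $[5/3,2)$ | $[3/2,3\pi^2/16)$ | $4/3$ |

**Observations:**

1. In the symmetric model, Gaussian noise has the largest relative cost of compression. One bit per coordinate never costs more than a factor $4/3$.
2. With one, two or three degrees of freedom, sign compression is within 24% of the best protocol at any budget.
3. All three constants scale quadratically with the noise level. The linear dependence found in [7] for DSignSGD describes a fixed learning rate, and does not carry over to the optimal loss per sample.

## 5 Conclusions

We determined the exact asymptotic cost of a fixed communication budget under three noise models. Unbiased compression is optimal when the gradient is identified as a mean, and sign compression is optimal when it is identified as a median. Under symmetry, the optimum is score quantization, which can be learned from the compressed messages.

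**Limitations.** The limit $n\to\infty$ is taken at fixed $d$ and $B$, before any limit in $d$. We do not control the cost of finding the codes or the sample size at which the asymptotics apply. The lower bounds concern a bounded total budget per agent. They do not restrict a fixed set of machines with memory whose total communication grows without bound, which is the usual setting for error feedback.

**Future work.** Natural next questions are budgets that hold only in expectation, compressed broadcasts, and efficiently computable codes that approach $V_B$.

## References

[1] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS, 2021.

[2] A. Albasyoni, M. Safaryan, L. Condat, P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246.

[3] A. Armacki, D. Bajović, D. Jakovetić, S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093.

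[4] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[5] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: compressed optimisation for non-convex problems. ICML, 2018.

[6] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. JMLR, 2023.

[7] E. Monzio Compagnoni, R. Islamov, F. N. Proske, A. Lucchi. Unbiased and sign compression in distributed learning: comparing noise resilience via SDEs. arXiv:2502.17009.

[8] J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. Annals of Statistics, 2021.

[9] R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[10] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[11] S. Horváth, P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. ICLR, 2021.

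[12] T. Jiang, M. Gao, S. Cai. Exact minimax one-bit unbiased compression: heavy-tail necessity and finite-randomness approximation. arXiv:2609.27860.

[13] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[14] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

[15] A. Kipnis, J. Duchi. Mean estimation from one-bit measurements. IEEE Transactions on Information Theory, 2022.

[16] N. Kornilov et al. Sign operator for coping with heavy-tailed noise in non-convex optimization. arXiv:2502.07923.

[17] I. Lau, J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.

[18] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

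[19] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization, 1992.

[20] B. Polyak, Ya. Tsypkin. Adaptive estimation algorithms: convergence, optimality, stability. Automation and Remote Control, 1979.

[21] M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. Information and Inference, 2022.

[22] L. Steinberger. Efficiency in local differential privacy. Annals of Statistics, 2024.

[23] C. Stone. Adaptive maximum likelihood estimators of a location parameter. Annals of Statistics, 1975.

[24] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[25] P. Venkitasubramaniam, L. Tong, A. Swami. Quantization for maximin ARE in distributed estimation. IEEE Transactions on Signal Processing, 2007.

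## A Theoretical framework - Duality

### A.1 Proof of Theorem 3.3

**Lemma A.1.**

(a) $K_B(W)=\sup_m\mathbb E\big|\mathbb E[W\mid m]\big|^2$, over random variables $m$ with at most $2^B$ values. Hence $\sqrt{K_B}$ is a seminorm bounded by the $L^2$ norm.

(b) If $V_B(X)<\infty$, then $|\mathbb E\langle X,W\rangle|\le\sqrt{V_B(X)K_B(W)}$ for every joint law of $X$ and $W$.

(c) $\sqrt{V_B}$ is homogeneous and subadditive.

(d) With $k=\min(B,d)$, we have $V_B(X)\le\frac{2d}{k}\sum_j\Lambda(X_j)^2\le2d^2\Lambda(X)^2$.

(e) Let $\tau>0$ and $\ell=\int_0^\infty\sqrt\tau<\infty$. There is a one-bit compressor, unbiased on all of $\mathbb R^d$, with $\mathbb E|C(X)|^2\le2d^2\ell^2$ whenever $\mathbb P(|X|>t)\le\tau(t)$ for all $t$.

*Proof.* (a) Given $m$, the best codewords are the conditional means, with error $\mathbb E|W|^2-\mathbb E|\mathbb E[W\mid m]|^2$. Given the codewords, the best $m$ selects the nearest one. The two minimization problems therefore have the same value.

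(b) Let $Y=C(X)$ be unbiased, with message $m$ and seed $\zeta$ independent of $(X,W)$. Then
$$\mathbb E\langle X,W\rangle=\mathbb E\langle Y,W\rangle=\mathbb E\big\langle Y,\mathbb E[W\mid m,\zeta]\big\rangle.$$
Apply Cauchy–Schwarz, and apply (a) for each value of $\zeta$.

(c) Homogeneity is clear. To compress $X+X'$, use the seed to draw $(X,X')$ from its conditional law given the sum. A public coin of bias $q$ then selects the output $C(X)/q$ or $C'(X')/(1-q)$. The result is unbiased, with second moment $\mathbb E|C(X)|^2/q+\mathbb E|C'(X')|^2/(1-q)$. Optimize over $q$.

(d) and (e). For a scalar $x$, draw a public threshold $t$ with density $w(t)=\sqrt{\tau(|t|)}/(2\ell)$, and output $\operatorname{sign}(t)\mathbf 1\{x/t>1\}/w(t)$. The mean is $x$. On an input $X$ with tail at most $\tau$, the second moment is
$$\int_0^\infty\frac{\mathbb P(|X|>t)}{w(t)}\,dt\le2\ell^2.$$
For a vector, encode $k$ publicly chosen uniform coordinates in this way and multiply by $d/k$. Taking $k=1$ gives (e). Taking for $\tau$ the exact tail of each coordinate gives (d), since thresholds where that tail vanishes are not needed. ∎

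*Proof of Theorem 3.3.* The two suprema in (1) agree, by optimizing over the scale of $h$. They are at most $V_B(X)$ by Lemma A.1(b). We prove the reverse inequality in three cases.

**Finite support.** For a function $\chi$ on the support of $X$, let $\mathcal V(\chi)$ be the infimum of $\mathbb E|C(X)|^2$ subject to $\mathbb E[C(X)\mid X]=\chi(X)$. This function is finite by Lemma A.1(d), and convex because compressors can be mixed with a public coin. Its domain is finite-dimensional, so it equals its biconjugate. Its conjugate is

$$
\sup_C\mathbb E\big[2\langle C(X),h(X)\rangle-|C(X)|^2\big]=\mathbb E|h(X)|^2-\inf_C\mathbb E|C(X)-h(X)|^2=K_B(h(X)).
$$

The last equality holds because $C$ takes at most $2^B$ values for each seed. Evaluating the biconjugate at the identity gives (1).

**The case $\Lambda(X)<\infty$.** Clipping and rounding give finite-valued functions $X_m$ of $X$ with $|X-X_m|\le1/m+(|X|-m)_+$. Thus $\Lambda(X-X_m)\to0$, and $\epsilon_m:=\sqrt{V_B(X-X_m)}\to0$. Restrict $h$ to functions of $X_m$. By the finite case and Lemma A.1(b) and (c), the square root of the last supremum in (1) is at least

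$$
\sqrt{V_B(X_m)}-\epsilon_m\ge\sqrt{V_B(X)}-2\epsilon_m .
$$

This proves (1). Also $V_B(X_m)=\mathbb E|X_m|^2$ for large $B$, and $\epsilon_m\to0$ uniformly in $B$. Together with Jensen's inequality $V_B(X)\ge\mathbb E|X|^2$, this gives the limit as $B\to\infty$.

**The case $\Lambda(X)=\infty$.** For some signed coordinate vector $u$, the variable $T=\langle u,X\rangle_+$ has $\Lambda(T)=\infty$. Put $q(t)=\mathbb P(T\ge t)$ and

$$
h_m=u\,\mathbf 1\{T>0\}\min\big(m,q(T)^{-1/2}\big).
$$

Since $\mathbb P(q(T)\le s)\le s$, we have $\mathbb P(|h_m|>s)\le s^{-2}$. Hence $\mathbb E|h_m|\mathbf 1_E\le2\sqrt{\mathbb P(E)}$ for every event $E$, and $K_B(h_m)\le4\cdot2^B$. On the event $T>t$ we have $q(T)\le\mathbb P(T>t)$. Therefore

$$
\lim_m\mathbb E\langle X,h_m\rangle=\int_0^\infty\mathbb E\big[\mathbf 1\{T>t\}\,q(T)^{-1/2}\big]dt\ge\Lambda(T)=\infty .
$$

Both sides of (1) are thus infinite.

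**Formula (2).** Let $\ell$ be the integral in (2). It is finite exactly when $\Lambda(X)$ is, so we may assume $0<\ell<\infty$. Draw $t$ with density $w=\sqrt{F_X(1-F_X)}/\ell$, and output $(\mathbf 1\{X>t\}-1+F_X(t))/w(t)$. This is unbiased and has second moment $\ell^2$.

Conversely, write $X=F_X^{-1}(U)$ with $U$ uniform on $(0,1)$. Let $W_m$ be $(2U-1)/(2\sqrt{U(1-U)})$ clipped to $[-m,m]$. It is centered and nondecreasing in $U$, and $\beta_m(a):=\mathbb EW_m\mathbf 1\{U>1-a\}$ increases to $\sqrt{a(1-a)}$. Every event $E$ of probability $a$ has $|\mathbb EW_m\mathbf 1_E|\le\beta_m(a)$, so

$$K_1(W_m)\le\sup_{0<a<1}\frac{\beta_m(a)^2}{a(1-a)}\le1.$$

Finally, $\mathbb EXW_m=\int\beta_m(1-F_X(t))\,dt\to\ell$. Lemma A.1(b) gives $V_1(X)\ge\ell^2$. ∎

### A.2 Technical Results

The law of the gradient changes during training, so we need codes that remain good under small changes of that law.

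**Lemma A.2 (Stable codes).** Let $\tau>0$ be nonincreasing with $\int\sqrt\tau<\infty$, and let $\epsilon>0$. There are finitely many $B$-bit compressors $C_l$, unbiased on $\mathbb R^d$, and bounded Lipschitz functions $c_l$, such that every $X$ with tail at most $\tau$ satisfies

$$
\mathbb E|C_l(X)|^2\le\mathbb Ec_l(X)\ \text{ for all }l,\qquad\min_l\mathbb Ec_l(X)\le V_B(X)+\epsilon .
$$

*Proof.* Let $\bar x$ be the projection of $x$ onto $[-M,M]^d$. Let $T(x)$ be the unbiased coordinatewise random rounding of $\bar x$ to a grid $\mathcal G$ of mesh $a$ in this cube. Put $\ell_M=\int_M^\infty\sqrt\tau$. Since $|x-\bar x|\le(|x|-M)_+$, Lemma A.1(c) and (d) give

$$
\sqrt{V_B(T(X))}\le\sqrt{V_B(X)}+\sqrt2\,d\,(a\sqrt d+\ell_M).\tag{5}
$$

The same two statements, applied to a maximal coupling, show that $V_B$ is continuous on the simplex of laws on $\mathcal G$.

Fix $\eta\in(0,1)$. For each law $\pi$ on $\mathcal G$, there is a compressor that is unbiased with finite second moment at every grid point, and whose second moment under $\pi$ is less than $V_B(\pi)+\eta$. To obtain it, take a nearly optimal compressor for $(1-s)\pi+s\cdot\text{uniform}$ with $s$ small. The strict inequality persists for laws near $\pi$. By compactness, finitely many such compressors $C_l^0$ serve all laws on $\mathcal G$.

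Let $C^1$ be the compressor of Lemma A.1(e) for the tail $\tau(M+\cdot)$. Using a public coin, let $C_l(x)$ equal $C_l^0(T(x))/(1-\eta)$ with probability $1-\eta$, and $C^1(x-\bar x)/\eta$ otherwise. It is unbiased, and the first claim holds with

$$
c_l(x)=\frac{\mathbb E|C_l^0(T(x))|^2}{1-\eta}+\frac{2d^2\ell_M^2}{\eta}.
$$

This function is bounded and Lipschitz, because the rounding probabilities are. The values $V_B(X)$ are uniformly bounded by Lemma A.1(e). The second claim now follows from (5), by choosing first $\eta$ and then $M$ and $a$. ∎

We call $y$ strictly differentiable at $0$ if $y(t')-y(t)=y'(0)(t'-t)+o(|t'-t|)$ as $t,t'\to0$.

**Lemma A.3 (Lower bound).** Consider instances indexed by $t\in\mathbb R^d$ near zero, with data laws $P_t$ and minimizers $x_t$. Assume the following.

- For each $\delta$, the instance lies in $U_\delta$ when $t$ is small enough.
- For each event $E$, the map $t\mapsto P_t(E)$ is $C^1$ with gradient $\mathbb E_t[s_t\mathbf 1_E]$, where $s_t\in L^2(P_t)$.
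- Under $P_t$, $K_B(s_t)\to\kappa>0$ as $t\to0$.
- The map $y(t)=H^{1/2}x_t$ is strictly differentiable at $0$.

Then, for every small $\delta>0$,

$$
\liminf_{n\to\infty}\ n\inf_{\text{protocols}}\sup_{U_\delta}\mathbb E[f(\hat x)-\min f]\ge\frac{(\operatorname{tr}y'(0))^2}{2\kappa}.
$$

*Proof.* **Reduction to squared error.** Fix $\epsilon>0$. There is a ball around $x_*$ on which the Hessians of all objectives with small $t$ are at least $(1-\epsilon)H$. Outputs outside this ball have excess loss bounded away from zero, whereas the excess loss of $x_*$ tends to zero with $t$. Restrict $t$ to a small ball $\mathcal T$, and replace all such outputs by $x_*$. This does not increase the loss. The loss is now at least $\frac{1-\epsilon}2|\hat y-y(t)|^2$, where $\hat y=H^{1/2}\hat x$.

**Information in the board.** We will bound a Bayes risk, so we may fix the seed. The final board $\pi$ then takes finitely many values. By induction on the bits written, the set of inputs that produce a given board is a product $E_1\times\dots\times E_n$. Consequently the $\xi_i$ remain independent given $\pi$, and the probability $p_t(\pi)=\prod_iP_t(E_i)$ satisfies

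$$
\nabla\log p_t(\pi)=\sum_iu_i,\qquad u_i=\mathbb E_t[s_t(\xi_i)\mid\pi].
$$

Boards with $p_t(\pi)=0$ have $\nabla p_t(\pi)=0$ and can be ignored. For $i\ne j$, conditional independence gives $\mathbb E\langle u_i,u_j\rangle=\mathbb E\langle s_t(\xi_i),s_t(\xi_j)\rangle=0$.

Once the data $\xi_{-i}$ of the other agents are fixed, the board is determined by the bits of agent $i$. It therefore takes at most $2^B$ values. Jensen's inequality and Lemma A.1(a) give

$$
\mathbb E|u_i|^2\le\mathbb E\big|\mathbb E_t[s_t(\xi_i)\mid\pi,\xi_{-i}]\big|^2\le K_B(s_t).
$$

Thus $\mathbb E_t|\nabla\log p_t(\pi)|^2\le nK_B(s_t)$.

**The van Trees argument [10].** Let $\lambda$ be a probability density with $\sqrt\lambda\in C_c^\infty(\mathcal T)$. For small $\mathcal T$, the map $y$ is Lipschitz on $\mathcal T$, and integration by parts gives

$$
\sum_\pi\int\big\langle\hat y(\pi)-y(t),\nabla_t\big(\lambda(t)p_t(\pi)\big)\big\rangle\,dt=\int\lambda\operatorname{div}y .
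$$

By Cauchy–Schwarz and $\sum_\pi\nabla p_t(\pi)=0$,

$$
\int\lambda(t)\,\mathbb E_t|\hat y-y(t)|^2dt\ \ge\ \frac{\big(\int\lambda\operatorname{div}y\big)^2}{n\sup_{\mathcal T}K_B(s_t)+4\int|\nabla\sqrt\lambda|^2}.
$$

Multiply by $n$ and let $n\to\infty$. Then shrink $\mathcal T$, so that $\int\lambda\operatorname{div}y\to\operatorname{tr}y'(0)$ by strict differentiability, and let $\epsilon\to0$. ∎

**Lemma A.4 (Upper bound).** Suppose that the ball in (3) contains the minimizer $x^\circ$ of the instance, and write $e=\hat H^{1/2}(x-x^\circ)$. Suppose that, at every $x$ in the ball, one decoded message $Y$ satisfies

$$
|\mathbb EY-e|\le\epsilon|e|,\qquad\mathbb E|Y|^2\le v,
$$

with $\epsilon\le1/4$. Then

$$
\mathbb E|e_k|^2\le\frac{v}{(1-2\epsilon)Nk}+O(k^{-3/2}).
$$

The implied constant depends only on bounds for $v$ and the radius.

*Proof.* The projection does not increase $|e|$. Splitting the update into its mean and its fluctuation, we find that $a_k=\mathbb E|e_k|^2$ satisfies

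$$
a_{k+1}\le\Big(1-\frac{1-\epsilon}k\Big)^2a_k+\frac v{Nk^2}.
$$

For $w=v/((1-2\epsilon)N)$, the sequence $w/k$ solves the corresponding equation up to $O(k^{-3})$. Hence $z_k=(a_k-w/k)_+$ obeys $z_{k+1}\le(1-\frac3{4k})^2z_k+O(k^{-3})$. It follows that $z_k=O(k^{-3/2})$. ∎

**The pilot phase.** An agent can report a bounded scalar statistic without bias in one bit, by random rounding. By Hoeffding's inequality, $O(\sqrt n)$ agents therefore estimate a fixed number of bounded expectations to a fixed accuracy, with failure probability $O(e^{-c\sqrt n})$. Later statistics may depend on earlier estimates.

Suppose that this lets us estimate $\nabla f$ to any fixed accuracy at any point of norm at most $R+1$. Then, for any $a>0$, we can find $x_1$ and $\hat H$ with

$$
|x_1-x_*|\le a,\qquad\|\hat H-H\|\le a.\tag{6}
$$

For $x_1$, take the point with the smallest estimated gradient in a fine net of the ball of radius $R$. Strong convexity makes it close to $x_*$. For $\hat H$, take finite differences of estimated gradients at $x_1$, which are accurate because the Hessian is Lipschitz. Then project in Frobenius norm onto the symmetric matrices with spectrum in $[\mu,L]$.

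We run (3) on the ball $\{x:|\hat H^{1/2}(x-x_1)|\le a\sqrt L\}$. When (6) holds, this ball contains $x_*$ and has diameter $O(a)$. On it,

$$
\nabla f(x)=H^{1/2}e+O(a)|e|,\qquad f(x)-\min f\le\tfrac12(1+O(a))|e|^2.\tag{7}
$$

If the pilot fails, the output still lies in a fixed bounded set. Failures therefore contribute $o(1/n)$ to the expected loss.

## B Distributed Compressed SGD

*Proof of Theorem 3.4.* **Lower bound.** Let $h(\xi)\in\mathbb R^d$ be bounded, centered and not a.s. zero. Set

$$
dP_t=(1+\langle t,h\rangle)\,dP.\tag{8}
$$

The score $s_t=h/(1+\langle t,h\rangle)$ is uniformly bounded, and its law under $P_t$ converges to the law of $h$ under $P$. The variables can therefore be coupled to converge in $L^2$, and Lemma A.1(a) gives $K_B(s_t)\to K_B(h)$.

The minimizer solves $\mathbb E_P[(1+\langle t,h\rangle)\nabla F(x_t,\xi)]=0$. By the implicit function theorem, $y$ is $C^1$ with $y'(0)=-\mathbb E[\varphi h^\top]$. Lemma A.3 gives the lower bound

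$$
\frac{(\mathbb E\langle\varphi,h\rangle)^2}{2K_B(h)}.
$$

Since $\mathbb E\varphi=0$ and $K_B(h)=|\mathbb Eh|^2+K_B(h-\mathbb Eh)$, the supremum in (1) may be restricted to centered $h$. We obtain the lower bound $\frac12V_B(\varphi)$ on every $U_\delta$.

**Part 2.** Fix a small $\epsilon>0$. If $|x-x_*|\le1$, the vector $X=\hat H^{-1/2}\nabla F(x,\xi)$ satisfies $|X|\le(|G|+L)/\sqrt\mu$. All these vectors, and $\varphi$, thus have a common tail bound with integrable square root. Let $(C_l,c_l)$ be the family that Lemma A.2 provides for this bound and for $\epsilon$.

On bounded sets of $x$, the gradients are uniformly integrable over $\mathcal K$. Their means can therefore be estimated to any fixed accuracy after clipping, and the pilot achieves (6). On the resulting ball, $\mathbb E|X-\varphi|=O(a)$, so $\mathbb Ec_l(X)=\mathbb Ec_l(\varphi)+O(a)$ for every $l$.

The pilot also estimates each $\mathbb Ec_l(X)$ at $x_1$ to accuracy $a$, and selects the index with the smallest estimate. For small $a$, the selected compressor satisfies

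$$
\mathbb E|C_l(X)|^2\le V_B(\varphi)+2\epsilon
$$

throughout the ball. By unbiasedness and (7), it also satisfies $|\mathbb EC_l(X)-e|\le\epsilon|e|$.

Apply Lemma A.4 with $Nk=n-O(\sqrt n)$. Together with (7), it gives

$$
n\,\mathbb E[f(\hat x)-\min f]\le\tfrac12V_B(\varphi)+O(\epsilon)+o(1),
$$

uniformly over $\mathcal K$. Let $\epsilon$ decrease to zero sufficiently slowly with $n$.

**Upper bound in part 1.** We may assume that $\Lambda(G)<\infty$. For small $\delta$, the objectives in $U_\delta$ are $\mu/2$-strongly convex. Their minimizers, and their Hessians there, are within $O(\delta)$ of $x_*$ and $H$. Hence $U_\delta$ lies in a class $\mathcal K$.

Let $\varphi_Q$ be the analogue of $\varphi$ for the instance $Q$. Then $|\varphi_Q-\varphi|\le O(\delta)(1+|G|)$. By Lemma A.1(c) and (d), $V_B(\varphi_Q)$ computed under $P$ tends to $V_B(\varphi)$, uniformly over $U_\delta$ as $\delta\to0$. Computing it under $Q$ increases it by a factor of at most $1+\delta$. Part 2 completes the proof. ∎

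The lower bound holds for each $\delta$, so Corollary 4.1 follows from the finiteness criterion in Theorem 3.3.

## C Distributed SignSGD

*Proof of Theorem 3.5.* **Lower bound.** Use the family (8) with $\theta=0$. Let $c(t)$ be the median vector of $P_t$, which tends to zero with $t$. The median equations at $t$ and $t'$ give

$$
P_t\big(Z_j\le c_j(t')\big)-P_t\big(Z_j\le c_j(t)\big)=-\big\langle t'-t,\ \mathbb E_P[h\,\mathbf 1\{Z_j\le c_j(t')\}]\big\rangle .
$$

As $t,t'\to0$, the left side is $(p_j(0)+o(1))(c_j(t')-c_j(t))$. The expectation on the right tends to $-\frac12\mathbb E[h\operatorname{sign}Z_j]$. So $c$ is strictly differentiable at zero, with derivative $D^{-1}\mathbb E[\operatorname{sign}(Z)h^\top]$.

Since $\nabla f_0(x_t)=-c(t)$, the map $y$ is strictly differentiable with $y'(0)=-\mathbb E[\varphi h^\top]$. Lemma A.3 and Theorem 3.3 give the lower bound as in Appendix B.

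**Upper bound.** Run (3) with $\hat H=H$ and $\chi(g)=H^{-1/2}D^{-1}\operatorname{sign}(g)$, on a ball of radius $a$ around $x_*$. Take $\delta$ small enough that the ball contains all minimizers in $U_\delta$. The map $\chi$ is bounded, so Lemma A.2 supplies a pair $(C,c)$ that applies to all variables $\chi(g)$ and has $\mathbb Ec(\varphi)\le V_B(\varphi)+\epsilon$.

Let $g$ be a stochastic gradient at a point $x$ of the ball. The following estimates are uniform as $a,\delta\to0$. The $j$-th noise coordinate has median zero, and its density is $p_j(0)+o(1)$ within distance $O(a)$ of zero. Hence

$$
\mathbb E\operatorname{sign}(g_j)=(2p_j(0)+o(1))\,\partial_jf(x),
$$

and so $\mathbb E\chi(g)=e+o(1)|e|$. The law of $\chi(g)$ also converges to that of $\varphi$ in total variation, so $\mathbb E|C(\chi(g))|^2\le V_B(\varphi)+\epsilon+o(1)$. Lemma A.4 gives the upper bound.

If $B\ge d$, the signs can be sent exactly, and $V_B(\varphi)=\mathbb E|\varphi|^2$. ∎

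## D Score Compression

*Proof of Theorem 3.6.* **Equality of the two formulas.** Let $\mathcal O$ be the space of odd maps in $C_c^\infty(\mathbb R^d;\mathbb R^d)$. For $\chi\in\mathcal O$, integration by parts gives $\mathbb E\chi'(Z)=\mathbb E[\chi(Z)S^\top]$. For a matrix $\Gamma$, define

$$
\mathcal W(\Gamma)=\inf\{V_B(\chi(Z)):\ \chi\in\mathcal O,\ \mathbb E\chi'(Z)=\Gamma\}.
$$

Every $\Gamma$ is feasible. Otherwise, some $A\ne0$ would satisfy $\mathbb E\langle\chi(Z),AS\rangle=0$ for all $\chi\in\mathcal O$. The score is odd, so $AS=0$ almost surely. Then $p$ would be constant along some direction, which is impossible for a density.

Thus $\mathcal W$ is finite. It is convex by Lemma A.1(c), so it equals its biconjugate. It remains to show that its conjugate is

$$
\sup_{\chi\in\mathcal O}\big\{2\,\mathbb E\langle\chi(Z),AS\rangle-V_B(\chi(Z))\big\}=K_B(AS).\tag{9}
$$

Lemma A.1(b) gives "$\le$". For the converse, let $q$ be a quantizer with at most $2^B$ values, and put $\chi_0(Z)=\frac12\big(q(AS)-q(-AS)\big)$. By convexity and symmetry,

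$$
V_B(\chi_0(Z))\le\mathbb E|q(AS)|^2,\qquad\mathbb E\langle\chi_0(Z),AS\rangle=\mathbb E\langle q(AS),AS\rangle .
$$

So the expression in braces in (9) is at least $\mathbb E|AS|^2-\mathbb E|AS-q(AS)|^2$ at $\chi_0$.

Mollification and an even cutoff give uniformly bounded $\chi_m\in\mathcal O$ that converge to $\chi_0$ almost everywhere. Then $\Lambda(\chi_m(Z)-\chi_0(Z))\to0$, so both terms in the braces converge. Optimizing over $q$ proves (9). Hence both formulas in (4) equal $\mathcal W(H^{-1/2})$.

**Lower bound.** For $A\ne0$, let $\xi=Z+A^\top t$ with $Z\sim P$. Since $p\in W^{1,1}$, the probabilities of events are $C^1$ in $t$. The score has the law of $AS$ for every $t$, and $K_B(AS)>0$ because $AS$ is not a.s. zero. Also $y'(0)=-H^{-1/2}A^\top$. Lemma A.3 gives the lower bound

$$
\frac{\big(\operatorname{tr}(A^\top H^{-1/2})\big)^2}{2K_B(AS)} .
$$

Its supremum over $A$ is half the supremum in (4).

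**Upper bound.** Take a countable subset of $\mathcal O$ that is dense in the $C^1$ norm. For each member $\chi$ and each $\epsilon\in\{1,\frac12,\frac13,\dots\}$, apply Lemma A.2 with a tail bound valid for all variables bounded by $\sup|\chi|$. Enumerate all resulting triples as $(\chi_l,C_l,c_l)$. For an instance with noise $Z$ and Hessian $H$, put

$$
v_l=\mathbb Ec_l(\chi_l(Z)),\qquad\epsilon_l=\big\|\mathbb E[\chi_l'(Z)]H^{1/2}-I_d\big\|.
$$

Density and Lemma A.1(c) and (d) give

$$
\inf_{l:\ \epsilon_l<1/6}\frac{v_l}{1-2\epsilon_l}\le\mathcal W(H^{-1/2}).\tag{10}
$$

For each integer $m$, we build a protocol for the symmetric noise laws with $\mathbb P(|Z|\le m)\ge1/2$. Let $g$ be a stochastic gradient at $x$, and consider the mean of $g_j-s$ clipped to $[-m-1,m+1]$. As a function of $s$, it is nonincreasing and 1-Lipschitz. By symmetry it vanishes at $s=\partial_jf(x)$, and its slope is at most $-1/2$ within distance one of that point. Estimating it on a fine grid of $s$ therefore locates $\partial_jf(x)$, so the pilot achieves (6).

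The pilot then estimates $v_l$ and $\epsilon_l$ for $l\le m$, using gradients at $x_1$. The statistics involved are bounded and Lipschitz, so the errors are $O(a)$, with constants depending on $m$. Among the indices whose estimated $\epsilon_l$ is at most $1/5$, it selects the one with the least estimated $v_l/(1-2\epsilon_l)$, and runs (3) with $\chi_l$ and $C_l$. If no index qualifies, it outputs $x_1$.

Symmetry gives $\mathbb E\chi_l(Z)=0$. By Taylor's theorem and (7), the messages satisfy

$$
|\mathbb EY-e|\le(\epsilon_l+O(a))|e|,\qquad\mathbb E|Y|^2\le v_l+O(a).
$$

Choose $a$ small. By Lemma A.4, there is $n_m$, independent of the instance, such that for $n\ge n_m$,

$$
n\,\mathbb E[f(\hat x)-\min f]\le\frac12\min_{l\le m:\ \epsilon_l<1/6}\frac{v_l}{1-2\epsilon_l}+\frac1m .\tag{11}
$$

An empty minimum is read as $+\infty$. Let $m=m(n)\to\infty$ slowly enough that $n\ge n_{m(n)}$. Every noise law eventually satisfies $\mathbb P(|Z|\le m)\ge1/2$, so (10) and (11) prove the last assertion of the theorem.

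For each fixed $l$, the values of $v_l$ and $\epsilon_l$ over $U_\delta$ converge uniformly to their reference values as $\delta\to0$. Since (11) is uniform over instances, the same protocol gives $2\mathcal M_{\rm sym}\le\mathcal W(H^{-1/2})$. ∎

## E Heavy and Large Noise

We use two classical facts from rate-distortion theory [9, Ch. 9]. Let $W$ have i.i.d. centered coordinates with finite variance $s^2$ and distortion-rate function $\mathcal D_W$. First, $\mathcal D_W$ is convex, and $\mathcal D_W(b)\le s^24^{-b}$, with equality for Gaussian coordinates. Second, Shannon's source coding theorem states that

$$
K_{\lfloor bd\rfloor}(W)/d\to s^2-\mathcal D_W(b)\quad\text{for }b>0.\tag{12}
$$

*Proof of Theorem 4.2.* **Part 1.** The function $A\mapsto2\operatorname{tr}A-K_B(AS)$ is concave, and it is invariant under conjugation by signed permutation matrices. Averaging over this group replaces $A$ by a scalar matrix without decreasing the function. Hence $2\mathcal M_{\rm sym}=d^2/K_B(S)$ in every dimension. Apply (12) and the bound on $\mathcal D$.

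**Part 2.** Let $X$ be uniform on $\{\pm1\}^d$. The expression in braces in (1) is concave in $h$, and invariant under $h\mapsto O^\top h(O\,\cdot)$ for signed permutations $O$. The average of $h$ over this group is a multiple of the identity on $\{\pm1\}^d$. Hence $V_B(X)=d^2/K_B(X)$.

For one uniform sign $X_1$ and any $Y$, put $u=\mathbb E[X_1\mid Y]$. The least squared error given $Y$ is $1-\mathbb Eu^2$, and

$$
I(X_1;Y)=\mathbb E\Big[1-h_2\Big(\frac{1-u}2\Big)\Big]=\frac1{\ln2}\,\mathbb E\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)} .
$$

The series is convex and increasing in $u^2$, so $I(X_1;Y)\le b$ implies $\mathbb Eu^2\le\gamma(b)^2$. A binary symmetric channel attains equality. By (12), $K_B(X)/d\to\gamma(b)^2$, and Theorem 3.5 gives the claim.

**Part 3.** Jensen's inequality gives $V_B(Z)\ge d\sigma^2$. Now let $Z$ be standard Gaussian and $U=\sqrt d\,Z/|Z|$. The expression in braces in (1) is concave and $L^2$-continuous, so we may average $h$ over the orthogonal group. As in part 2, this gives $V_B(U)=d^2/K_B(U)$.

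The length and direction of $Z$ are independent, so each coordinate of $Z-U=(|Z|-\sqrt d)Z/|Z|$ has $L^4$ norm $O(d^{-1/2})$. Markov's inequality gives $\Lambda(\cdot)\le2\|\cdot\|_4$. Lemma A.1(d) therefore yields $V_B(Z-U)=O(1)$, and also $\mathbb E|Z-U|^2=O(1)$.

Thus $\sqrt{V_B}$ and $\sqrt{K_B}$ change by $O(1)$ when $U$ is replaced by $Z$. By (12), $V_B(Z)/d\to1/(1-4^{-b})$. After rescaling by $\sigma$, this agrees with part 1.

**Part 4.** We have $\mathbb E[S_1\operatorname{sign}Z_1]=2p(0)$. The one-bit reproduction $2p(0)\operatorname{sign}Z_1$ therefore has distortion $\mathcal D_0=J-4p(0)^2$. So $\mathcal D(1)\le\mathcal D_0$, which is the stated inequality.

If $\mathcal D_0=0$, equality holds. This happens exactly when $S_1=2p(0)\operatorname{sign}Z_1$ almost surely, that is, when $p$ is Laplace.

Suppose instead that $\mathcal D(1)=\mathcal D_0>0$. Since $\mathcal D$ is convex and tends to zero, there is $c>0$ with $\mathcal D(1-s)\ge\mathcal D_0+cs$ for $s\in(0,1)$. Flip the transmitted sign independently with probability $\epsilon$. The rate is then at most $1-h_2(\epsilon)$, and the distortion is $\mathcal D_0+16p(0)^2\epsilon$. Hence $c\,h_2(\epsilon)\le16p(0)^2\epsilon$, which is false for small $\epsilon$. ∎
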